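# The Ceiling of Causal Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal geometry estimates the effective information ($EI$) of a continuous causal model from two Fisher metrics, one for interventions and one for effects. The estimate, $EI_g$, was derived for invertible mechanisms with weak Gaussian noise. This leaves open whether a discrete or otherwise non-Gaussian mechanism with the same metrics could do better. We prove that at small noise it cannot. Fix a Lipschitz, nondegenerate geometry and parameter density on a cube. At noise level $\eta$, every model with that geometry obeys $EI\le EI_g+O(\eta)$, uniformly over all mechanisms that satisfy a weak differentiability condition. Gaussian models attain the bound up to $O(\eta)$, and the order of the error is optimal. The proof rests on a version of Stam's series law that does not require additive noise. It holds at every noise level when the parameter density has finite variance and finite Fisher information. One form of this law carries a correction of $0.059$ nats per parameter, and discrete examples show that no constant below $0.029$ can replace it.

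## 1. Introduction

An experimenter who acts on a system loses information twice: in setting its state, and in reading out the result. There are two ways to account for these losses. Effective information measures globally how much an effect reveals about the intervention that produced it [1]. Information geometry measures locally how well nearby states can be told apart [2].

Chvykov and Hoel [3] connected the two accounts. They placed an intervention metric $h$ and an effect metric $g$ on the parameter space, and approximated $EI$ by a geometric quantity $EI_g$. Their formula counts the distinguishable interventions and then subtracts the average of a mismatch term,
$$l=\tfrac12\log\det(\mathbb 1+g^{-1}h).$$
Their derivation assumes that both mechanisms are invertible maps with weak Gaussian noise.

Is the mismatch a cost of the geometry, or only a cost of Gaussian mechanisms? There is a reason to suspect the latter. If interventions and effects use the same set of discrete states, the second stage may reproduce the first without further loss. One might therefore hope to keep both metrics, redesign the mechanisms, and recover part of $l$.

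We show that this hope fails. For a fixed regular geometry and small noise, $EI_g$ is the largest effective information that any mechanism can have, up to a vanishing error. Thus the mismatch is a lower bound on the information lost.

Several earlier results come close. Within causal emergence, the survey [4] suggests applying Fisher-metric formulas to non-Gaussian mechanisms, and [5] solves linear Gaussian systems. For a single channel, mutual information is bounded through Fisher information by Efroimovich's inequality [6] and its successors [7,8]. These bounds see only one of the two metrics, so they miss the mismatch. When both noises are additive, Stam's inequalities [9,10] bound the entropy of their sum through $g^{-1}+h^{-1}$. Courtade's strengthened entropy power inequality [11] allows an arbitrary second stage, provided that the first adds Gaussian noise. Here both stages are arbitrary, and their metrics may be non-proportional and vary from point to point. The answer depends on using Fisher information: if the two stages are instead constrained by mutual information, Gaussian channels need not be optimal [12].

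Section 2 sets up the problem. Section 3 states the ceiling and the finite-noise inequality behind it. Section 4 gives discrete examples that limit how far that inequality can be improved. The proofs are in the appendices.

## 2. Effective Information for Arbitrary Mechanisms

A *model* is a Markov chain $X\to\theta\to Y$ of an intervention, a parameter in $\mathbb R^d$, and an effect. Its effective information is the mutual information $EI=I(X;Y)$. Logarithms are natural, and $S$ denotes entropy, which is differential for continuous variables.

Following [3], we invert the first arrow by Bayes' rule. A model is then specified by the density $\rho$ of $\theta$ and two *mechanisms*, $\tilde q(x|\theta)$ and $p(y|\theta)$. These are densities with respect to $\sigma$-finite measures on arbitrary standard Borel spaces. Their scores and Fisher matrices are
$$u=\nabla_\theta\log\tilde q,\qquad v=\nabla_\theta\log p,\qquad \mathcal F_X=\mathbb E[uu^T|\theta],\qquad \mathcal F_Y=\mathbb E[vv^T|\theta].$$

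We make one regularity assumption on mechanisms throughout. For almost every outcome, $\sqrt{\tilde q}$ and $\sqrt p$ lie in $W^{1,2}_{\rm loc}$ as functions of $\theta$, and the Fisher matrices are locally integrable. By Fubini's theorem, $\mathbb E[u|\theta]=\mathbb E[v|\theta]=0$.

The usual convention that interventions are uniformly distributed is no restriction. Any $X$ can be written as a function of a uniform variable. Taking that variable as the intervention changes neither $EI$ nor the Fisher matrices.

Given metrics $g$ and $h$, define
$$EI_g=S(\theta)-\tfrac12\,\mathbb E\log\det\!\big[2\pi e\,(g^{-1}+h^{-1})\big].\tag{1}$$
With $V_I=\int\sqrt{\det h}$ and $\rho_I=\sqrt{\det h}/V_I$, this becomes
$$EI_g=\log\frac{V_I}{(2\pi e)^{d/2}}-\mathbb E\,l(\theta)-D_{KL}(\rho\|\rho_I).$$
For $\rho=\rho_I$ it is exactly the formula of [3].

### 2.1. Toy Example: A Dial with Clicks

Let $\theta$ be uniform on a circular dial of integer length $n\ge3$. If $X$ and $Y$ both equal the integer nearest to $\theta$, then $EI=I(X;\theta)=I(\theta;Y)=\log n$. Joining the two stages costs nothing. These mechanisms, however, are discontinuous and have no finite Fisher metric.

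Now soften the clicks. Given $\theta$, let $X$ and $Y$ independently choose an integer $j$ with $|\theta-j|\le1$, with probability $\cos^2(\pi(\theta-j)/2)$. Then $g=h=\pi^2$, and $Y-X$ takes the values $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. Hence
$$EI\approx\log n-0.736,\qquad EI_g\approx\log n-0.621.$$
The two stages agree exactly three times out of four, yet they fall short of the Gaussian value. The question is whether a better design, perhaps in many dimensions, can reverse this comparison.

## 3. The Geometric Ceiling

### 3.1. Small Noise

Let $\Theta=[0,1]^d$. Fix a positive Lipschitz density $\rho$ and positive definite Lipschitz matrix fields $g_0,h_0$ on $\Theta$. For effect error $\epsilon>0$ and intervention error $\delta>0$, put
$$g=g_0/\epsilon^2,\qquad h=h_0/\delta^2,\qquad \eta=\sqrt{\epsilon^2+\delta^2}.$$
Call a model *admissible* if $\theta\sim\rho$ and, almost everywhere, $\mathcal F_X\preceq h$ and $\mathcal F_Y\preceq g$. Its mechanisms and outcome spaces may depend on $\epsilon$ and $\delta$ in any way.

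**Theorem 1.** *There are constants $C,\eta_0>0$, depending only on $(d,\rho,g_0,h_0)$, such that the following hold for $\eta\le\eta_0$.*

*(a) Every admissible model satisfies*
$$EI\le EI_g+C\eta .$$

*(b) Some admissible model with Gaussian mechanisms satisfies $EI\ge EI_g-C\eta$.*

*(c) The order of the error in (a) cannot be improved. For $d=1$, $\rho=g_0=h_0=1$ and $\epsilon=\delta$, some admissible model has $EI\ge EI_g+c\eta$, with $c>0$ absolute.*

*(d) If $g_0$ and $h_0$ are smooth, every number in $(0,EI_g-C\eta]$ is the $EI$ of an admissible model with $\mathcal F_X=h$ and $\mathcal F_Y=g$.*

Part (a) is the main result. With (d), it identifies the values of $EI$ that a smooth causal geometry permits: they run from zero up to $EI_g+O(\eta)$. The low values reflect the known fact that large Fisher information need not give global distinguishability [8,13].

The upper bound extends to a manifold cut into finitely many smoothly parametrized cubes. Revealing which cube contains $\theta$ lowers $EI$ by at most the entropy of that label. The average of $EI_g$ falls by exactly that entropy, so (a) can be applied in each cube.

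### 3.2. Sloppy Models and Finite Noise

The effect metric of a sloppy model may degenerate, as it does in the two-species example of [3]. Suppose that $g_0$ is only positive semidefinite, but that $\log\det g_0$ is integrable. Applying (a) to $g_0+\lambda\mathbb 1$ gives
$$EI\le EI_g+\tfrac12\mathbb E\log\det(\mathbb 1+\lambda g_0^{-1})+C_\lambda\eta .$$
Letting $\eta\to0$ and then $\lambda\to0$, we still have $EI\le EI_g+o(1)$, uniformly over admissible models.

At large noise $EI_g$ can be negative, so it cannot remain an upper bound. The remedy is to add the Fisher information of $\rho$ to both metrics. Put
$$s=\nabla\log\rho,\qquad J=\mathbb E\,ss^T,\qquad H=\mathbb E\,\mathcal F_X,\qquad G=\mathbb E\,\mathcal F_Y .$$

**Theorem 2.** *Suppose that $\theta$ has finite variance, that $\sqrt\rho\in W^{1,2}(\mathbb R^d)$, and that $G$ and $H$ are finite. Then for every $t>1$,*
$$EI\le S(\theta)-\tfrac12\log\det\!\Big[2\pi e\big((G+tJ)^{-1}+(H+tJ)^{-1}\big)\Big]+\frac d2\log\kappa_t,\tag{2}$$
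*where $\kappa_t=1+\dfrac1{4t(t-1)}$.*

The matrices $G$ and $H$ may be singular. When they dominate $J$, we can take $t$ large. Then (2) says that inverse Fisher informations add, like resistances in series, although neither noise need be additive.

For comparison, Efroimovich's inequality gives
$$EI\le S(\theta)+\tfrac12\log\det\big[(G+J)/2\pi e\big],$$
and likewise with $H$. In the limit of negligible $J$, the bound (2) improves on the better of these by $\frac d2\log2$ when $G=H$. For $G=\mathrm{diag}(\lambda,1)$ and $H=\mathrm{diag}(1,\lambda)$, it improves on it by $\log(\lambda^{1/2}+\lambda^{-1/2})$, which is unbounded.

The proof explains why shared states do not help. We transport the two posteriors of $\theta$, given $X$ and given $Y$, to standard Gaussians. Structure shared by the mechanisms appears as correlation between these Gaussians. Because $X$ and $Y$ are independent given $\theta$, that correlation comes entirely from the parts determined by $\theta$. Those parts are orthogonal to the scores, so the mechanisms' Fisher information cannot be used on them. The gain from correlation and the loss of precision cancel to first order.

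## 4. Discrete Examples

The correction in (2) cannot be removed. Discrete mechanisms do gain something when the density $\rho$ has ripples aligned with their states. Let $c_t$ be the least constant for which (2) holds, in all dimensions, with $c_td$ as its last term.

**Theorem 3.** *(a) For every $t>1$ we have $c_t>0$, as witnessed by a one-dimensional model.*

*(b) At $t=2$,*
$$0.0298<\tfrac12\log\frac{2}{e\log 2}\le c_2\le\tfrac12\log\frac98<0.0589 .$$

Both examples have the same form. Choose points $x_j$ with weights $w_j$, and set
$$\Xi(\theta)=\sum_jw_j\,e^{-|\theta-x_j|^2/2m}.$$
Given $\theta$, the intervention and the effect independently select a point, with probability proportional to its term in $\Xi$. The density $\rho$ is a power of $\Xi$, multiplied in the first example by a broad envelope.

For (a), the points form a fine lattice. For (b), they form a random codebook in high dimension with heavy-tailed weights, as in Ruelle's formulation of the random energy model [14]. On average, intervention and effect then select the very same point with probability about $0.56$, whatever the dimension.

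These examples are consistent with Theorem 1. Their densities vary on the scale of the noise, whereas Theorem 1 keeps $\rho$ fixed as the noise shrinks.

## 5. Discussion

The geometric effective information was introduced as an approximation for one family of models. Under the hypotheses of Theorem 1, it is also the asymptotic optimum over all models with the given geometry. No choice of noise law, discretization or outcome space recovers a fixed part of the mismatch.

This does not rule out causal emergence. Restricting or reweighting interventions generally changes $\rho$ and $h$, and with them the ceiling. The theorem says that any nonvanishing gain beyond $EI_g$ requires a change in $(\rho,g,h)$.

Two quantitative questions remain. We have determined $c_2$ only within a factor of two. Also, the example in Theorem 1(c) uses the boundary of the interval, and we do not know the optimal error on a closed manifold.

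## Appendix A. Deriving the Finite-Noise Bound

Adding two monotone transport maps is an idea from Barthe's proof of Young's inequality [15] and Rioul's proof of the entropy power inequality [16]. Integrating such a map against a score follows Cordero-Erausquin [17]. The additional difficulty here is that the two maps are correlated.

We prove a slightly stronger statement, which Appendix B needs.

**Proposition A.** *Under the assumptions of Theorem 2, write $s=s^a+s^b$, where both parts are square-integrable functions of $\theta$. Let $J^a=\mathbb E\,s^a(s^a)^T$, and let $P\succeq H+tJ^a$ and $Q\succeq G+tJ^a$ be positive definite. Put*
$$K=(P^{-1}+Q^{-1})^{-1},\qquad \sigma_X^2=\operatorname{tr}\big(K^{-1}\,\mathbb E\operatorname{Cov}(s^b|X)\big),$$
*and define $\sigma_Y$ likewise. Then*
$$EI\le S(\theta)+\tfrac12\log\det\frac{\kappa_tK}{2\pi e}+\sqrt{2d}\,(\sigma_X+\sigma_Y).\tag{A1}$$

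Theorem 2 is the case $s^b=0$. Note that $J$ is positive definite, since a probability density cannot be constant along a direction.

Both sides of (A1) are invariant under linear changes of coordinates. We may therefore assume that $P$, $Q$ and $K$ are diagonal, with entries $P_i,Q_i,K_i$.

### A.1. One Coordinate

Fix $i$. Primes denote $\partial/\partial\theta_i$, and $S_i(\cdot)=S(\theta_i\,|\,\theta_{<i},\cdot)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Transport.** Let $f_X$ and $F_X$ be the conditional density and distribution function of $\theta_i$ given $(\theta_{<i},X)$. Set $T_X=\Phi^{-1}(F_X(\theta_i))$. Given $(\theta_{<i},X)$, this variable is standard normal.

The open interval where $0<F_X<1$ contains $\theta_i$ almost surely. On it, $T_X$ is nondecreasing and locally absolutely continuous, and $f_X=\phi(T_X)T_X'$. In particular, $T_X'>0$ almost surely. Put
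$$m_X=\mathbb E[T_X|\theta],\qquad \mu_X=\mathbb E\,m_X^2\in[0,1].$$
Define $T_Y,m_Y,\mu_Y$ in the same way.

**The mean slope.** For almost every $x$, the joint density $\rho\tilde q$ lies in $W^{1,1}(\mathbb R^d)$ and has gradient $(s+u)\rho\tilde q$. Clip $T_X$ to $[-N,N]$, which makes it bounded and absolutely continuous in $\theta_i$. Integrate by parts and let $N\to\infty$. Monotone convergence on the left and dominated convergence on the right give
$$\mathbb E\,T_X'=-\mathbb E[T_X(u_i+s_i^a+s_i^b)].$$

Since $\mathbb E[u|\theta]=0$ and $\mathbb E[T_X|X]=0$, the three terms satisfy
$$\begin{aligned}
|\mathbb E\,T_Xu_i|&=|\mathbb E(T_X-m_X)u_i|\le\sqrt{(1-\mu_X)H_{ii}},\\
|\mathbb E\,T_Xs^a_i|&=|\mathbb E\,m_Xs_i^a|\le\sqrt{\mu_XJ^a_{ii}},\\
|\mathbb E\,T_Xs^b_i|&\le\sqrt{\mathbb E\operatorname{Var}(s_i^b|X)}=:\sqrt{K_i}\,\sigma_{X,i}.
\end{aligned}$$
Put $b=1-1/t$. Applying Cauchy–Schwarz to the first two bounds gives
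$$\mathbb E\,T_X'\le\sqrt{P_i(1-b\mu_X)}+\sqrt{K_i}\,\sigma_{X,i}.\tag{A2}$$
The same holds for $Y$, with $Q_i$ in place of $P_i$.

**The entropies.** From $f_X=\phi(T_X)T_X'$ we get
$$S_i(X)=\tfrac12\log2\pi e-\mathbb E\log T_X',\tag{A3}$$
and likewise for $Y$. This quantity is bounded below by (A2) and Jensen's inequality. It is bounded above because $\theta$ has finite variance.

Define $\alpha,\beta>0$, and then $U$ and $\mu$, by
$$\alpha^2=\frac{P_i}{P_i+Q_i},\quad \beta^2=\frac{Q_i}{P_i+Q_i},\quad U=\alpha T_X+\beta T_Y,\quad \mu=\beta^2\mu_X+\alpha^2\mu_Y .$$
Because $X$ and $Y$ are independent given $\theta$,
$$\mathbb E\,U^2=1+2\alpha\beta\,\mathbb E\,m_Xm_Y\le1+\mu .$$
For fixed $(\theta_{<i},X,Y)$, the function $U$ is nondecreasing on the intersection of the two intervals. Hence
$$\frac{U'}{\sqrt{1+\mu}}\;\phi\!\Big(\frac{U}{\sqrt{1+\mu}}\Big),$$
extended by zero, has integral at most one in $\theta_i$. Gibbs' inequality yields
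$$S_i(X,Y)\le\tfrac12\log\big(2\pi e(1+\mu)\big)-\mathbb E\log U'.\tag{A4}$$

**The cancellation.** For $p,q>0$ we have
$$\frac{pq}{\alpha p+\beta q}\le\beta^3p+\alpha^3q,$$
because $(\alpha p+\beta q)(\beta^3p+\alpha^3q)-pq=\alpha\beta(\beta p-\alpha q)^2$.

Write $\Delta_i=S_i(X,Y)-S_i(X)-S_i(Y)$. By (A3), (A4) and Jensen's inequality,
$$\Delta_i\le-\tfrac12\log2\pi e+\log\Big[\sqrt{1+\mu}\,\big(\beta^3\,\mathbb E T_X'+\alpha^3\,\mathbb E T_Y'\big)\Big].$$
Now $\beta^2P_i=\alpha^2Q_i=K_i$. So (A2) and the concavity of the square root give
$$\beta^3\,\mathbb E T_X'+\alpha^3\,\mathbb E T_Y'\le\sqrt{K_i}\,\big(\sqrt{1-b\mu}+\sigma_{X,i}+\sigma_{Y,i}\big).$$
The numbers $b(1+\mu)$ and $1-b\mu$ sum to $1+b$. Therefore
$$(1+\mu)(1-b\mu)\le\frac{(1+b)^2}{4b}=\kappa_t .$$
Using $\mu\le1$ and $\kappa_t\ge1$, we conclude that
$$\Delta_i\le\tfrac12\log\frac{\kappa_tK_i}{2\pi e}+\sqrt2\,(\sigma_{X,i}+\sigma_{Y,i}).\tag{A5}$$

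### A.2. All Coordinates

The entropies in (A3) are finite, so $I(\theta;X)$ and $I(\theta;Y)$ are finite. Conditional independence gives
$$I(X;Y)=I(\theta;X)+I(\theta;Y)-I(\theta;X,Y).$$
By the chain rule,
$$EI-S(\theta)=S(\theta|X,Y)-S(\theta|X)-S(\theta|Y)=\sum_i\Delta_i .\tag{A6}$$
Sum (A5) over $i$, and use $\sum_i\sigma_{X,i}\le\sqrt d\,\sigma_X$ and its analogue for $Y$. This proves (A1). ∎

## Appendix B. Deriving the Ceiling

In this appendix, $c$ and $C$ denote positive constants that depend only on $(d,\rho,g_0,h_0)$.

### B.1. The Upper Bound

We localize $\theta$ by revealing noisy observations of it, in the spirit of stochastic localization [18]. Let $\ell(x)=\log\frac{x}{1-x}$. Using independent standard Gaussian vectors $W,\tilde W$, define $Z=(\xi,\zeta)$ by
$$\xi=\theta+\sqrt\eta\,\tilde W,\qquad \zeta_i=\ell(\theta_i)+W_i .$$
The first observation makes the metrics nearly constant. The second removes the sharp edges of $\rho$.

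**Step 1: the cost of localization.** We have $I(X;Y)\le I(X;Z)+I(X;Y|Z)$ and $I(X;Z)=I(\theta;Z)-I(\theta;Z|X)$. Averaging with the same bound for $Y$ gives
$$EI-S(\theta)\le I(X;Y|Z)-S(\theta|Z)-\tfrac12\big[I(\theta;Z|X)+I(\theta;Z|Y)\big].$$

For a vector $V$ of finite variance, the I-MMSE identity [19] states that
$$I(V;\sqrt\tau V+\tilde W)=\tfrac12\int_0^\tau\mathrm{mmse}(\tau')\,d\tau'.$$
Here $\mathrm{mmse}(\tau')$ is the least mean-square error in estimating $V$ at signal-to-noise ratio $\tau'$, and it is nonincreasing.

Put $M_X=\mathbb E|\theta-\mathbb E[\theta|X,Z]|^2$, and define $M_Y$ likewise. Applying the identity conditionally on $(X,\zeta)$ gives
$$I(\theta;Z|X)\ge I(\theta;\xi|X,\zeta)\ge \frac{M_X}{2\eta}.$$
Thus
$$EI-S(\theta)\le I(X;Y|Z)-S(\theta|Z)-\frac{M_X+M_Y}{4\eta}.\tag{B1}$$

**Step 2: the local bound.** Conditioning on $Z$ leaves the mechanisms unchanged. Their Fisher matrices are bounded, so they extend to $\mathbb R^d$ by reflection in the faces of the cube.

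The conditional density of $\theta$ vanishes faster than any power at those faces. Extended by zero, its square root is Lipschitz. Its score is $s^a+s^b$, where
$$s^a_i=\partial_i\log\rho+\ell'(\theta_i)\big(\zeta_i-\ell(\theta_i)\big),\qquad s^b=\frac{\xi-\theta}{\eta}.$$
Define the following functions of $Z$:
$$\bar g=\mathbb E[g|Z],\quad \bar h=\mathbb E[h|Z],\quad y=\eta^2\big(1+\mathbb E[|s^a|^2\,|Z]\big),\quad t=2+y^{-1/3}.$$

Since $\bar g,\bar h\succeq c\eta^{-2}\mathbb 1$, Proposition A applies conditionally on $Z$, with
$$P=(1+Cty)\bar h,\qquad Q=(1+Cty)\bar g.$$
Then $K^{-1}\preceq C\eta^2\mathbb 1$. It follows that $\mathbb E\sigma_X\le C\sqrt{M_X}$, and likewise for $Y$.

Let $L(y)=\log(1+y^{2/3})$. Our choice of $t$ makes both $\log(1+Cty)$ and $\log\kappa_t$ at most $CL(y)$. Insert (A1) into (B1), and use $C\sqrt M-M/(4\eta)\le C^2\eta$. This gives
$$EI\le S(\theta)-\tfrac12\mathbb E\log\det\big[2\pi e(\bar g^{-1}+\bar h^{-1})\big]+C\,\mathbb EL(y)+C\eta .\tag{B2}$$

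**Step 3: removing the averages.** Put $\lambda=\epsilon^2/\eta^2$. Up to an additive constant, $\log\det(g^{-1}+h^{-1})$ equals
$$\log\det\big(\lambda g_0^{-1}+(1-\lambda)h_0^{-1}\big).$$
On the convex set $c\mathbb 1\preceq g_0,h_0\preceq C\mathbb 1$, this function has second derivatives bounded uniformly in $\lambda\in[0,1]$.

Expand it around $\mathbb E[(g_0,h_0)|Z]$. The linear term has mean zero. Because the metrics are Lipschitz, the remainder has mean absolute value at most
$$C\,\mathbb E|\theta-\mathbb E[\theta|Z]|^2\le C\,\mathbb E|\theta-\xi|^2\le C\eta .$$
So the first two terms on the right of (B2) equal $EI_g+O(\eta)$.

**Step 4: the boundary.** It remains to show that $\mathbb EL(y)\le C\eta$. The function $L$ is increasing, concave and subadditive, and $\nabla\log\rho$ is bounded. Hence
$$\mathbb EL(y)\le L(C\eta^2)+\sum_i\mathbb E\,L\big(2\eta^2\,\mathbb E[\ell'(\theta_i)^2W_i^2\,|\,\zeta_i]\big).$$
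The first term is $O(\eta^{4/3})$.

The density of $\ell(\theta_i)$ at $z$ lies between $ce^{-|z|}$ and $Ce^{-|z|}$, and so does the density of $\zeta_i$. Also $\ell'\le4e^{|\ell|}$. Bayes' rule now gives
$$\mathbb E[\ell'(\theta_i)^2W_i^2\,|\,\zeta_i=z]\le Ce^{|z|}\int e^{|z-w|}w^2\phi(w)\,dw\le Ce^{2|z|}.$$
Substituting $r=\eta e^z$, each term of the sum is at most
$$C\int_0^\infty L(C\eta^2e^{2z})e^{-z}\,dz\le C\eta\int_0^\infty\frac{L(Cr^2)}{r^2}\,dr .$$
The last integral converges, since $L(Cr^2)$ is $O(r^{4/3})$ at zero and $O(\log r)$ at infinity. This proves Theorem 1(a). ∎

### B.2. Attainment

**Part (b).** Take $X|\theta\sim\mathcal N(\theta,\Sigma_X(\theta))$ and $Y|\theta\sim\mathcal N(\theta,\Sigma_Y(\theta))$, where
$$\Sigma_X=\frac{h^{-1}}{1-C_1\delta^2},\qquad \Sigma_Y=\frac{g^{-1}}{1-C_1\epsilon^2}.$$
The Fisher matrix of $X$ is $\Sigma_X^{-1}$ plus the matrix with entries
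$$\tfrac12\operatorname{tr}\big(h_0^{-1}\partial_\mu h_0\,h_0^{-1}\partial_\nu h_0\big).$$
This matrix is bounded independently of $\delta$. For $C_1$ large and $\eta$ small, we therefore have $\mathcal F_X\prec h$, and similarly $\mathcal F_Y\prec g$.

Extend both covariances to $\mathbb R^d$ by projecting onto the cube. Each of $\Sigma_X$, $\Sigma_Y$ and $\Sigma_X+\Sigma_Y$ then satisfies
$$\Sigma(z')\preceq(1+C|z-z'|)\,\Sigma(z)\quad\text{for all }z,z'.$$
Apply Gibbs' inequality with the trial laws $\mathcal N(Y,\Sigma_Y(Y))$ for $\theta$ and $\mathcal N(X,(\Sigma_X+\Sigma_Y)(X))$ for $Y$. Replacing the arguments of the covariances by $\theta$ costs $O(\eta)$, so
$$\begin{aligned}
S(\theta|Y)&\le S(Y|\theta)+C\eta,\\
S(Y|X)&\le\tfrac12\mathbb E\log\det\big[2\pi e(\Sigma_X+\Sigma_Y)(\theta)\big]+C\eta .
\end{aligned}$$
Since $EI=S(\theta)+S(Y|\theta)-S(\theta|Y)-S(Y|X)$, part (b) follows.

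**Part (c).** Take $X=\theta+\epsilon W$ and $Y=\theta+\epsilon\tilde W$. Then $S(Y|X)\le S(Y-X)=-EI_g$. The density of $Y$ is at most one everywhere. For $\epsilon\le1$, it lies in $[0.1,0.5]$ on $[-\epsilon,0]$. Hence $S(Y)\ge c\eta$, which proves (c).

**Part (d).** Nash's theorem [20] embeds any smooth compact Riemannian manifold smoothly and isometrically in an arbitrarily small Euclidean ball. It applies to the cube after extending the metric to a torus. If $f$ is such an embedding, the observation $f(\theta)+W$ has the given metric as its Fisher matrix.

Append independent observations of this kind to $X$ and $Y$ in part (b), using the metrics $h-\mathcal F_X$ and $g-\mathcal F_Y$. The Fisher matrices become exactly $h$ and $g$, and $EI$ does not decrease.

Next, embed $g$ in a ball of radius $r$. This gives a second effect mechanism with Fisher matrix $g$, for which $EI\le I(\theta;Y)\le r^2/2$.

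Choose between the two effect mechanisms by an independent coin, whose outcome is recorded in $Y$. The Fisher matrix remains $g$, and $EI$ is affine in the bias of the coin. Since $r$ is arbitrary, part (d) follows. ∎

## Appendix C. Calculations for the Discrete Examples

### C.1. The Lattice

Fix $t>1$ and put $\gamma=1/t$. For large $k$, let $a=2\pi/k$ and $z=e^{-k^2/2}$. By Poisson summation,
$$\Xi(\theta)=\sum_{x\in a\mathbb Z}a\,\phi(\theta-x)=1+2\sum_{n\ge1}z^{n^2}\cos nk\theta .$$
Let both mechanisms choose $x\in a\mathbb Z$ with probability $a\phi(\theta-x)/\Xi(\theta)$, and let $\rho\propto\Xi^\gamma e^{-\theta^2/2R^2}$. With $\psi=\Xi'/\Xi$, differentiation gives
$$\mathbb E[X-\theta|\theta]=\psi,\qquad \mathcal F_X=\operatorname{Var}(X|\theta)=1+\psi'.$$

As $R\to\infty$, expectations of periodic functions converge to their averages $\langle\cdot\rangle$ over one period with weight $\Xi^\gamma$. Put $\chi=\langle\psi^2\rangle$, so that $\chi\sim2k^2z^2$ as $k\to\infty$. Integration by parts gives $\langle\psi'\rangle=-\gamma\chi$. Hence, as $R\to\infty$,
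$$G=H\to1-\gamma\chi,\qquad J\to\gamma^2\chi,\qquad G+tJ\to1 .$$
Without its last term, the right side of (2) is therefore $S(\theta)-\frac12\log4\pi e+o(1)$.

Since $\mathbb E(\theta-X)^2\to1+(1-\gamma)\chi$, we have
$$S(\theta|X)=S(\theta|Y)\le\tfrac12\log2\pi e+\tfrac12(1-\gamma)\chi+o(1).$$

Let $M=(X+Y)/2$ and $v_R=(2+R^{-2})^{-1}$. The posterior given $(X,Y)$ is $\mathcal N(2v_RM,v_R)$, reweighted by $\Xi^{\gamma-2}=1+O(z)$. Its divergence from that Gaussian is at most its chi-squared divergence, which is $O(z^2)$ uniformly. Moreover,
$$\mathbb E(\theta-2v_RM)^2\to\tfrac12(1-\gamma\chi)+\chi .$$
Writing entropy as cross-entropy minus divergence gives
$$S(\theta|X,Y)\ge\tfrac12\log\pi e+(1-\gamma/2)\chi-O(z^2)-o(1).$$
By (A6),
$$EI\ge S(\theta)-\tfrac12\log4\pi e+\tfrac12\gamma\chi-O(z^2)-o(1).$$
Choose $k$ large and then $R$ large. The excess is positive, which proves Theorem 3(a). ∎

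### C.2. The Random Codebook

The upper bound in Theorem 3(b) is Theorem 2, since $\kappa_2=9/8$. We prove the lower bound.

**Construction.** Put $m=1/(2\log2)\in(\frac12,1)$ and $\nu=\mathcal N(0,R^2\mathbb 1)$. Under $\mathbb P$, let $\omega$ be a Poisson process of points $(x,w)\in\mathbb R^d\times(0,\infty)$ with intensity $\nu(dx)\,mw^{-1-m}dw$. Its total weight is finite almost surely, so the function $\Xi$ of Section 4 is smooth and positive.

Given $\omega$, take $\rho\propto\Xi^{1/2}$ and the mechanisms of Section 4. We average over these models using the joint law
$$\mathbb Q(d\omega,d\theta)\propto\Xi(\theta)^{1/2}\,\mathbb P(d\omega)\,d\theta .$$
Expectations below are under $\mathbb Q$ unless marked otherwise.

Put $r=R^2/(1+R^2)$ and $\nu_\theta=\mathcal N(r\theta,r\mathbb 1)$. For fixed $\theta$, rescale the weights to
$$\hat w=w\,\Big(\frac{d\nu_\theta}{d\nu}(x)\Big)^{1/m}.$$
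Under $\mathbb P$, the points $(x,\hat w)$ form a Poisson process with intensity $\nu_\theta(dx)\,m\hat w^{-1-m}d\hat w$. Their total weight $\hat\Xi$ is a positive $m$-stable variable, so it has finite moments of every real order below $m$. Also,
$$\Xi=\text{const}\cdot e^{-|\theta|^2/(2m(1+R^2))}\,\hat\Xi .$$

It follows that $\mathbb Q$ is well defined and has these properties:

- The parameter is Gaussian: $\theta\sim\mathcal N(0,2m(1+R^2)\mathbb 1)$.
- The weights $\hat w$ are independent of $\theta$, and their law is the original one tilted by $\hat\Xi^{1/2}$.
- Given $\theta$ and these weights, the positions are independent with law $\nu_\theta$.
- The divergence $D=D_{KL}(\mathbb Q\,\|\,\mathbb P\otimes\mathrm{law}(\theta))$ is a finite absolute constant.

The selection probabilities $\hat w/\hat\Xi$ have the Poisson–Dirichlet law with parameters $(m,-\frac12)$. A size-biased pick from this law is $\mathrm{Beta}(1-m,m-\frac12)$ [21]. Its mean is the probability of agreement:
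$$A:=\mathbb Q(X=Y)=2(1-m).$$

**Fisher informations.** Let $x_X,x_Y$ be the selected positions, and put $\bar x=\mathbb E[x_X|\theta,\omega]$. The scores are $u=(x_X-\bar x)/m$ and $s=(\bar x-\theta)/(2m)$. Therefore
$$\mathbb E\operatorname{tr}H=\frac{(1-A)rd}{m^2},\qquad \mathbb E\operatorname{tr}J=\frac{d}{4m^2}\Big(Ar+\frac{2m}{1+R^2}\Big).$$
In particular, almost every model satisfies the hypotheses of Theorem 2. As $R\to\infty$,
$$\frac1d\,\mathbb E\operatorname{tr}(H+2J)\to\frac{1-A/2}{m^2}=\frac1m .$$
Since $G=H$, the definition of $c_2$ and Jensen's inequality give
$$\frac{I(X;Y|\omega)-S(\theta|\omega)}d\le\tfrac12\log\frac{\mathbb E\operatorname{tr}(H+2J)}{4\pi e\,d}+c_2 .\tag{C1}$$

**A code for the pair.** Let $x,x'$ be independent draws from $\nu_\theta$ given $\theta$. Let $n_1$ and $n_2$ be the marginal densities of $x$ and $(x,x')$ with respect to $\nu$ and $\nu\otimes\nu$. Put
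$$j(w)=\frac{w^m}{2m(1+|\log w|)^2},\qquad\text{so that}\qquad\int j(w)\,mw^{-1-m}dw=1 .$$
Give each ordered pair of points of $\omega$ a mass $f$. The mass is $\frac12n_1(x)j(w)$ if the points coincide, and $\frac12n_2(x,x')j(w)j(w')$ if they differ.

The Mecke formula [22] gives $\mathbb E_{\mathbb P}\sum f=1$. The variational formula for divergence then gives $\mathbb E\log\sum f\le D$. By Gibbs' inequality,
$$S(X,Y|\omega)\le-\mathbb E\log f(X,Y)+D .$$

By the Mecke formula again, the selected weight $\hat w_X$ has density proportional to $\hat w^{-m}\,\mathbb E_{\mathbb P}(\hat w+\hat\Xi)^{-1/2}$. This is $O(\min(\hat w^{-m},\hat w^{-m-1/2}))$. Hence $\mathbb E|\log\hat w_X|=O(1)$ and $\mathbb E|\log w_X|=O_R(d)$.

Substituting $w^m=\hat w^m/(d\nu_\theta/d\nu)(x)$ into $f$, we obtain, for $d\ge2$,
$$S(X,Y|\omega)\le A\,I(\theta;x)+(1-A)\,I(\theta;x,x')+O_R(\log d).\tag{C2}$$

**Comparison.** We have $I(X;Y|\omega)=2S(X|\omega)-S(X,Y|\omega)$. Moreover,
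$$S(X|\omega)\ge I(\theta;X|\omega)\ge S(\theta|\omega)-S(\theta|x),\qquad S(\theta|\omega)\ge S(\theta)-D .$$
Together with (C2), these give
$$I(X;Y|\omega)-S(\theta|\omega)\ge(A-2)S(\theta|x)+(1-A)S(\theta|x,x')-O_R(\log d).$$

The two posteriors on the right are Gaussian. As $R\to\infty$, their variances per coordinate tend to $1$ and $\frac12$. Divide by $d$ and compare with (C1), letting first $d\to\infty$ and then $R\to\infty$:
$$-\tfrac12\log2\pi e-\tfrac12(1-A)\log2\le-\tfrac12\log(4\pi e\,m)+c_2 .$$
Since $1-A=2m-1$ and $2m=1/\log2$, this is $c_2\ge\frac12\log\frac2{e\log2}$. ∎
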